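\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem*{proposition*}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\hI}{\hat{\mathcal{I}}}
\newcommand{\hS}{\hat{S}}
\newcommand{\est}{\hat{\theta}_n}
\newcommand{\blam}{\bar{\lambda}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{A Short Proof of the Asymptotics of Score-Based Change Detection, \\
with a Corrected Level Guarantee}
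\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monitoring a trained model requires a change detection test whose error rates are understood. For their \emph{auto-test}, Liu, Salmon, and Harchaoui state three guarantees: a chi-square limit under the null hypothesis, consistency in level, and consistency in power. We give short proofs of the first and the third under the original assumptions. The chi-square limit takes one centering of the score and one use of the martingale central limit theorem, with no expansion of the estimator. We show that the second guarantee is false as stated: in a Bernoulli model meeting all of its assumptions, the false alarm rate can be arbitrarily close to one. We then prove it, for the same tests and thresholds, under explicit additional conditions.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

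Software that trains a model by gradient methods also supplies the score and the observed information of the model. These two quantities are enough to test whether the parameters changed while the data were being collected. Liu, Salmon, and Harchaoui~\cite{liu2021} built their \emph{auto-test} on this fact. It scans over the time of the change and over the set of affected coordinates.

The main result behind the method is the null distribution of the score statistic. The difficulty is that the score is evaluated at an estimator fitted to the same data. The usual proof derives a linear expansion of the estimator, substitutes it into an expansion of the partial score, and then finds the joint limit of the partial and full scores.

We avoid these steps. The full score vanishes at the estimator, so any multiple of it can be subtracted from the partial score without changing the statistic. For the right multiple the two Hessians cancel. The estimator can then be replaced by the true parameter, and a single martingale is left. The complete argument is the proof of Proposition~\ref{prop:null}. We also prove consistency in power, using one concavity inequality in place of a term-by-term analysis of a cubic expansion.

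One clause of the result in~\cite{liu2021} cannot be proved at its stated strength. It asserts that Bonferroni thresholds control the false alarm rate under the assumptions used for the chi-square limit, and Section~\ref{sec:counterexample} refutes it. Our replacement has additional hypotheses, and its proof is longer than the invalid argument it replaces.

\textbf{Previous work on change detection.}~
Cumulative score tests were studied by Horv\'ath and Parzen~\cite{horvath1994}, and related Lagrange multiplier tests by Andrews~\cite{andrews1993}. The shortest earlier derivation of the null limit that we know is that of Hjort and Koning~\cite[Section 2]{hjort2002}, written for independent data; Negri and Nishiyama~\cite[Theorem 3.2]{negri2012} give a general version. Both combine the linear expansion of the estimator with weak convergence of the score process. They obtain a Brownian bridge limit, which is more than is needed here and requires a uniformity in time that~\cite{liu2021} does not assume. The proof in~\cite{liu2021} uses the same expansion and a separate joint limit theorem in dimension $2d$. Ours reaches the same centered sum as these proofs without the expansion, and needs neither a joint nor a functional limit.

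The principle behind the cancellation is Neyman's~\cite{neyman1959}: a score orthogonal to the nuisance parameter tolerates any $\sqrt n$-consistent estimate of that parameter; see~\cite{dufour2016} for dependent data. The same subtraction appears in~\cite[Section 3]{negri2012}, applied to population limits under the alternative. Our contribution to the null limit is to apply it to the sample score before expanding anything. The power proof is a quantitative form of Cram\'er's classical localization argument~\cite[Chapter 6]{lehmann1998}. The level proof uses standard dyadic blocking and martingale truncation, the latter as in~\cite[Section 23]{billingsley1968}; sharper, iterated logarithm rates are known for related statistics under other conditions~\cite{csorgo1997}. Freedman~\cite{freedman2007} showed that observed information can ruin the power of a score test. In our example it ruins the level.

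\section{Score-Based Change Detection}
\label{sec:method}

We recall the setting of~\cite{liu2021}. Observations $W_1,\dots,W_n$ have conditional densities $p_{\theta_k}(W_k \mid W_{1:k-1})$ with $\theta_k \in \Theta \subset \mathbb{R}^d$, where $d$ is fixed. Write $[n] := \{1,\dots,n\}$ and $s{:}t := \{s,\dots,t\}$. The hypotheses are
\begin{align*}
  \mathbf{H}_0 &: \ \theta_1 = \dots = \theta_n = \theta_0 \\
  \mathbf{H}_1 &: \ \theta_k = \theta_0 + \Delta \ind\{k > \tau\} \ \text{ for some } \tau \in [n-1] \text{ and } \Delta \neq 0 \enspace.
\end{align*}

\subsection{Score statistics}

For an interval $B \subset [n]$, the log-likelihood, score, and observed information are
\[
  \ell_B(\theta) := \sum_{k \in B} \log p_\theta(W_k \mid W_{1:k-1}), \qquad
  S_B := \nabla \ell_B, \qquad \I_B := -\nabla^2 \ell_B \enspace.
\]
A hat denotes evaluation at the maximum likelihood estimator (MLE) $\est$ of the whole sample. The partial information at a split $\tau$ is
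\[
  J_n(\tau) := \hI_{\tau+1:n} - \hI_{\tau+1:n}\, \hI_{1:n}^{-1}\, \hI_{\tau+1:n} \enspace.
\]
For a nonempty set $T \subset [d]$ of coordinates, let
\[
  R_n(\tau, T) := [\hS_{\tau+1:n}]_T^\top \big([J_n(\tau)]_{T,T}\big)^{-1} [\hS_{\tau+1:n}]_T,
  \qquad R_n(\tau) := R_n(\tau, [d]) \enspace.
\]
A statistic involving the inverse of a singular matrix is set to zero; no result depends on this convention. With $U = \hI_{1:\tau}$ and $V = \hI_{\tau+1:n}$ we have $J_n(\tau) = V(U+V)^{-1}U$. Hence, whenever the inverses exist,
\begin{equation}\label{eq:schur}
  J_n(\tau) = U - U(U+V)^{-1}U = (U^{-1} + V^{-1})^{-1} \enspace.
\end{equation}
These identities are used in~\cite{liu2021} for computation.

\subsection{Tests and thresholds}

Fix a level $\alpha \in (0,1)$ and a maximum cardinality $P \in [d]$. Writing $q_D(a)$ for the upper $a$-quantile of $D$, set
\[
  H_{\mathrm{lin}}(\alpha) := q_{\chi^2_d}(\alpha/n), \qquad
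  H_p(\alpha) := q_{\chi^2_p}\Big(\alpha \big/ \big[\tbinom{d}{p}\, n\, (p+1)^2\big]\Big) \enspace.
\]
The \emph{linear test} rejects if $R_n(\tau) > H_{\mathrm{lin}}(\alpha)$ for some $\tau \in [n-1]$. The \emph{scan test} rejects if $R_n(\tau,T) > H_{|T|}(\alpha)$ for some $\tau \in [n-1]$ and some $T$ with $|T| \le P$. The \emph{auto-test} runs both, at levels that sum to $\alpha$, and rejects if either does. Since $\log \Prob(\chi^2_p > x) \sim -x/2$ as $x \to \infty$,
\begin{equation}\label{eq:thresholds}
  H_{\mathrm{lin}}(\alpha) \sim 2\log n \quad \text{and} \quad H_p(\alpha) \sim 2\log n \enspace.
\end{equation}
We need nothing else about the thresholds. \emph{Consistency in level} means $\limsup_n \Prob(\text{reject}) \le \alpha$ under $\mathbf{H}_0$, and \emph{consistency in power} means $\Prob(\text{reject}) \to 1$ under $\mathbf{H}_1$.

\section{Level and Power}
\label{sec:results}

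Here are the results in brief. Appendix~\ref{sec:proofs} lists the assumptions and gives full statements and proofs. Assumptions~\ref{asmp:null} and~\ref{asmp:fixed} are those of~\cite{liu2021}, while Assumption~\ref{asmp:level} is additional.

\begin{proposition*}[Null hypothesis]
Let Assumption~\ref{asmp:null} hold and $\tau_n/n \to \lambda \in (0,1)$. Then $R_n(\tau_n, T) \to_d \chi^2_{|T|}$ for every nonempty $T \subset [d]$, and in particular $R_n(\tau_n) \to_d \chi^2_d$.
\end{proposition*}

In~\cite[Appendix B.1]{liu2021}, consistency in level is deduced from this limit by a union bound over $\tau \in [n-1]$. That step treats a sum of $n-1$ approximation errors as $o(1)$. It also applies the limit at splits such as $\tau = n-1$, which the limit does not cover. The following statement takes its place.

\begin{proposition*}[False alarm rate]
Assumption~\ref{asmp:null} does not imply consistency in level for any of the three tests. If Assumption~\ref{asmp:level} holds as well, then all three false alarm rates tend to zero.
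\end{proposition*}

For regular i.i.d.\ models, the only real addition is that the observed information of a short block, and each of its principal submatrices, be almost surely invertible. Even this can be dropped if the scan omits a slowly growing number of splits at each end.

\begin{proposition*}[Fixed alternative hypothesis]
Let Assumption~\ref{asmp:fixed} hold and suppose, as in~\cite{liu2021}, that the limiting post-change score $S_1^*$ is nonzero. Then each of the three tests rejects with probability tending to one.
\end{proposition*}

\section{A Counterexample}
\label{sec:counterexample}

We construct a model in which the last observation alone triggers an alarm.

\textbf{Model.}
Fix an irrational $\rho \in (\alpha, 1)$. Let the $W_k$ be i.i.d.\ Bernoulli variables with success probability
\[
  f(\theta) = \rho \exp(\theta - \theta^4), \qquad \theta \in \Theta = [-r,r], \qquad \theta_0 = 0 \enspace.
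\]
Since $f(0) = f'(0) = f''(0) = \rho$, we can choose $r > 0$ so that $f < 1$, $f' > 0$, and $f'' > 0$ on $\Theta$. A success has score $1 - 4\theta^3$ and information $12\theta^2$. A failure has information $f''/(1-f) + (f')^2/(1-f)^2 > 0$.

\textbf{The assumptions hold.}
We check Assumption~\ref{asmp:null}. The third derivatives of $\log f$ and $\log(1-f)$ are bounded on $\Theta$, which gives \ref{A1}. The expected information at $0$ is $\I_0 = \rho/(1-\rho)$, so the law of large numbers gives \ref{A2}. The MLE is $f^{-1}$ applied to the point of $f(\Theta)$ nearest to the sample mean. The delta method gives \ref{A3}, with variance $\rho(1-\rho)/\rho^2 = \I_0^{-1}$. The scores at $0$ are $M_k = (W_k - \rho)/(1-\rho)$. They are i.i.d., bounded, and centered, with variance $\I_0$, which gives \ref{A4}.

The sample mean is rational, so $\est \neq 0$. Every observation therefore has strictly positive information at $\est$, and all the inverses defining the tests exist.

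\textbf{The tests reject.}
On the event $\{W_n = 1\}$ we have $0 < J_n(n-1) \le \hI_{n:n} = 12\est^2$, and so
\[
  R_n(n-1) = R_n(n-1, \{1\}) \ge \frac{(1 - 4\est^3)^2}{12\, \est^2} \enspace.
\]
Because $\est^2 = O_p(1/n)$, the right side exceeds the thresholds~\eqref{eq:thresholds} with probability tending to one. Each of the three tests thus satisfies
\[
  \liminf_{n \to \infty} \Prob(\text{reject} \mid \mathbf{H}_0) \ge \rho > \alpha \enspace,
\]
and $\rho$ may be as close to $1$ as we like.

For an example in any dimension $d$, append to each observation an independent $\mathcal{N}(\mu, \Id_{d-1})$ vector with unknown $\mu$. The information matrices are then block diagonal, $R_n(n-1,\{1\})$ is unchanged, and $R_n(n-1) \ge R_n(n-1,\{1\})$.

\section{Conclusion}
\label{sec:conclusion}

Centering the partial score before expanding it reduces the null limit to the central limit theorem for one martingale. That limit does not govern the false alarm rate, which also depends on the observed information near the ends of the sample. We do not claim that our additional conditions are the weakest possible, although the counterexample shows that the one on short blocks cannot simply be removed.

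\appendix

\section*{Outline of Appendix}
Appendix~\ref{sub:null} proves the chi-square limit, Appendix~\ref{sub:level} the corrected level guarantee, and Appendix~\ref{sub:fixed} consistency in power. No result of~\cite{liu2021} is used.

\section{Theoretical Results and Proofs}
\label{sec:proofs}

Throughout, $\norm{\cdot}$ is the Euclidean or operator norm, $\succeq$ is the positive semidefinite order, and $\blam := 1 - \lambda$.

\subsection{Null hypothesis}
\label{sub:null}

\begin{assumption}\label{asmp:null}
The time series $(W_k)_{k \ge 1}$ follows the model with parameter $\theta_0$, and:
\begin{enumerate}[label=A\arabic*,itemsep=1pt]
  \item\label{A1} On an open ball $\Theta_0 \subset \Theta$ centered at $\theta_0$, the function $\ell_{1:n}$ is almost surely three times differentiable, with $\norm{n^{-1}\nabla^3 \ell_{1:n}(\theta)} \le L_n$ for all $\theta \in \Theta_0$, where $L_n = O_p(1)$.
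  \item\label{A2} $\I_{1:n}(\theta_0)/n \to_p \I_0$, a positive definite matrix.
  \item\label{A3} There is an MLE $\est$, and it satisfies $\sqrt n(\est - \theta_0) \to_d \mathcal{N}(0, \I_0^{-1})$.
  \item\label{A4} $S_{1:n}(\theta_0) = \sum_{k=1}^n M_k + o_p(\sqrt n)$ for martingale differences $(M_k, \F_k)$. The matrices $\Sigma_n := \sum_{k=1}^n \E[M_k M_k^\top \mid \F_{k-1}]$ satisfy $\Sigma_n/n \to_p \I_0$, and for all $a \in \mathbb{R}^d$ and $\varepsilon > 0$,
  \[
    \frac1n \sum_{k=1}^n \E\big[(a^\top M_k)^2\, \ind\{|a^\top M_k| > \varepsilon\sqrt n\} \mid \F_{k-1}\big] \to_p 0 \enspace.
  \]
\end{enumerate}
\end{assumption}

Like~\cite{liu2021}, we use the martingale central limit theorem~\cite[Corollary 3.1]{hall1980}. Suppose that real martingale differences $(X_{nk}, \F_k)_{k \le n}$ satisfy $\sum_k \E[X_{nk}^2 \mid \F_{k-1}] \to_p \sigma^2$ for a constant $\sigma^2$, and the Lindeberg condition $\sum_k \E[X_{nk}^2 \ind\{|X_{nk}| > \varepsilon\} \mid \F_{k-1}] \to_p 0$ for all $\varepsilon > 0$. Then $\sum_k X_{nk} \to_d \mathcal{N}(0,\sigma^2)$. Unconditional second moments need not be assumed, since one can stop just before the sum of conditional variances exceeds $\sigma^2 + 1$.

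\begin{proposition}[Null hypothesis]\label{prop:null}
Let Assumption~\ref{asmp:null} hold and $t_n := \tau_n/n \to \lambda \in (0,1)$. Then
\[
  \frac{\hS_{\tau_n+1:n}}{\sqrt n} \to_d \mathcal{N}(0, \lambda\blam\, \I_0)
  \qquad \text{and} \qquad
  \frac{J_n(\tau_n)}{n} \to_p \lambda\blam\, \I_0 \enspace.
\]
Consequently $R_n(\tau_n, T) \to_d \chi^2_{|T|}$ for every nonempty $T \subset [d]$.
\end{proposition}

\begin{proof}
By \ref{A3} we may work on the event $\{\est \in \Theta_0\}$, where $\hS_{1:n} = 0$. Let $\Gamma_n$ be the segment from $\theta_0$ to $\est$. For $m \in \{\tau_n, n\}$, conditions \ref{A1}--\ref{A3} give
\begin{equation}\label{eq:info}
  \sup_{\theta \in \Gamma_n} \norm{\I_{1:m}(\theta)/m - \I_0}
  \le \norm{\I_{1:m}(\theta_0)/m - \I_0} + L_m \norm{\est - \theta_0} \to_p 0 \enspace.
\end{equation}
Hence $\hI_{1:n}/n \to_p \I_0$ and $\hI_{\tau_n+1:n}/n \to_p \blam \I_0$, so that $J_n(\tau_n)/n \to_p (\blam - \blam^2)\I_0 = \lambda\blam\,\I_0$.

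Now consider the centered score
\[
  G_n(\theta) := t_n S_{1:n}(\theta) - S_{1:\tau_n}(\theta) \enspace.
\]
Since $\hS_{1:n} = 0$, we have $G_n(\est) = \hS_{\tau_n+1:n}$. The Jacobian of $G_n$ is $\tau_n(\I_{1:\tau_n}/\tau_n - \I_{1:n}/n)$, which is $o_p(n)$ uniformly on $\Gamma_n$ by~\eqref{eq:info}. The length of $\Gamma_n$ is $O_p(n^{-1/2})$. The mean value inequality and \ref{A4} therefore yield
\[
  \hS_{\tau_n+1:n} = G_n(\theta_0) + o_p(\sqrt n)
  = \sum_{k=1}^n \big(t_n - \ind\{k \le \tau_n\}\big) M_k + o_p(\sqrt n) \enspace.
\]
The weights are deterministic and lie in $[-1,1]$, so the summands are martingale differences that inherit the Lindeberg condition from \ref{A4}. The sum of their conditional covariances, divided by $n$, is
\[
  (1-t_n)^2\, \frac{\Sigma_{\tau_n}}{n} + t_n^2\, \frac{\Sigma_n - \Sigma_{\tau_n}}{n}
  \to_p (\blam^2\lambda + \lambda^2\blam)\, \I_0 = \lambda\blam\, \I_0 \enspace.
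\]
The martingale central limit theorem, applied to each linear functional, gives the normal limit. Its covariance is the positive definite limit of $J_n(\tau_n)/n$, so the chi-square limits follow from Slutsky's lemma.
\end{proof}

\begin{remark}
The proof does not use the asymptotic normality in \ref{A3}. It applies to any $\sqrt n$-consistent root of the likelihood equation.
\end{remark}

\subsection{False alarm rate}
\label{sub:level}

Section~\ref{sec:counterexample} shows that more must be assumed to control all splits at once.

\begin{assumption}\label{asmp:level}
In the notation of Assumption~\ref{asmp:null}:
\begin{enumerate}[label=B\arabic*,itemsep=1pt]
  \item\label{B1} The variables $\norm{M_k}^2$, $k \ge 1$, are uniformly integrable.
  \item\label{B2} There are variables $K_n = O_p(1)$ and a stationary, ergodic, integrable sequence $(h_k, g_k)$, with $\E h_1 = \I_0$ and $g_k \ge 0$, such that for all intervals $B \subset [n]$ and all $\theta \in \Theta_0$,
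  \[
    \Big\lVert S_B(\theta_0) - \sum_{k \in B} M_k \Big\rVert \le K_n, \qquad
    \Big\lVert \I_B(\theta) - \sum_{k \in B} h_k \Big\rVert \le K_n + \norm{\theta - \theta_0} \sum_{k \in B} g_k \enspace.
  \]
  \item\label{B3} For each fixed $m \ge 1$ and nonempty $T \subset [d]$, if $B$ consists of the first $m$ or the last $m$ elements of $[n]$, then $([\hI_B]_{T,T})^{-1}$ exists with probability tending to one and is $O_p(1)$.
\end{enumerate}
\end{assumption}

\begin{remark}
Suppose that the functions $\ell_{k:k}$ form a stationary ergodic sequence, as they do for i.i.d.\ data. Suppose also that $M_k = S_{k:k}(\theta_0)$ is square integrable, and that $h_k = \I_{k:k}(\theta_0)$ and $g_k = \sup_{\Theta_0}\norm{\nabla^3 \ell_{k:k}}$ are integrable. Then \ref{B1} and \ref{B2} hold with $K_n = 0$. For the blocks in \ref{B3} we have $\hI_B \to_d \I_{1:m}(\theta_0)$, so \ref{B3} holds if the principal submatrices of every $\I_{1:m}(\theta_0)$ are almost surely invertible. The model of Section~\ref{sec:counterexample} violates only \ref{B3}.
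\end{remark}

\begin{proposition}[Maximum over splits]\label{prop:level}
Let Assumption~\ref{asmp:null}, \ref{B1}, and \ref{B2} hold. For every nonempty $T \subset [d]$ and every integer sequence $a_n \to \infty$ with $a_n \le n/2$,
\[
  \max_{a_n \le \tau \le n - a_n} |R_n(\tau, T)| = o_p(\log n) \enspace.
\]
If \ref{B3} also holds, the same is true of the maximum over all $\tau \in [n-1]$.
\end{proposition}

We first bound the martingale part. Let $\B_n$ be the family of blocks $1{:}\tau$ and $(\tau+1){:}n$ with $\tau \in [n-1]$. For a sequence $D = (D_k)$, set
\[
  Q_n(D) := \max_{B \in \B_n} |B|^{-1/2} \Big\lVert \sum_{k \in B} D_k \Big\rVert \enspace.
\]

\begin{lemma}\label{lem:max}
Martingale differences satisfying \ref{B1} have $\E\, Q_n(M)^2 = o(\log n)$.
\end{lemma}

\begin{proof}
It suffices to treat one coordinate. For real martingale differences $D_k$ and $q \in \{2,4\}$, the Doob and Burkholder inequalities~\cite[Theorems 2.2 and 2.10]{hall1980} and Jensen's inequality give
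\[
  \E \max_{m \le N} \Big|\sum_{k \le m} D_k\Big|^q
  \le C_q\, \E\Big(\sum_{k \le N} D_k^2\Big)^{q/2}
  \le C_q N^{q/2} \sup_k \E|D_k|^q \enspace.
\]
A block $B \in \B_n$ with $2^{j-1} < |B| \le 2^j$ lies among the first or the last $\min(2^j, n)$ indices, and the sum over $B$ is a difference of two partial sums of that stretch. Adding the resulting bounds over $0 \le j \le \lceil \log_2 n \rceil$ gives, for an absolute constant $C$ and $n \ge 2$,
\[
  \E\, Q_n(D)^q \le C \log n \, \sup_k \E|D_k|^q \enspace.
\]
For $c > 0$, let $M_k' := M_k\ind\{|M_k| \le c\} - \E[M_k\ind\{|M_k| \le c\} \mid \F_{k-1}]$ and $M_k'' := M_k - M_k'$. Both are martingale differences, with $|M_k'| \le 2c$ and $\E (M_k'')^2 \le \eta(c) := \sup_i \E[M_i^2 \ind\{|M_i| > c\}]$. Taking $q = 4$ for $M'$ and $q = 2$ for $M''$, we obtain
\[
  \E\, Q_n(M)^2 \le 2\big(\E\, Q_n(M')^4\big)^{1/2} + 2\,\E\, Q_n(M'')^2
  \le 8c^2\sqrt{C \log n} + 2C\eta(c)\log n \enspace.
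\]
Divide by $\log n$ and let $n \to \infty$. Then let $c \to \infty$, so that $\eta(c) \to 0$ by \ref{B1}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:level}]
We again work on $\{\est \in \Theta_0\}$, with $\Gamma_n$ as before. Let $2\kappa$ be the smallest eigenvalue of $\I_0$, and let a bar denote the average over a block. By \ref{B2},
\begin{align*}
  \delta_n(m) &:= \max_{B \in \B_n,\, |B| \ge m}\ \sup_{\theta \in \Gamma_n} \big\lVert \I_B(\theta)/|B| - \I_0 \big\rVert \\
  &\le \max_{B \in \B_n,\, |B| \ge m} \norm{\bar h_B - \I_0} + \frac{K_n}{m} + \norm{\est - \theta_0} \max_{B \in \B_n} \bar g_B \enspace.
\end{align*}
Extend $(h_k, g_k)$ to a two-sided stationary sequence. By the ergodic theorem, its averages over $1{:}j$ and over $(1-j){:}0$ converge almost surely to their mean as $j \to \infty$. The averages over the blocks ending at $n$ have the same joint law as those over the blocks ending at $0$. Therefore
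\begin{equation}\label{eq:delta}
  \delta_n(1) = O_p(1) \qquad \text{and} \qquad
  \lim_{m \to \infty} \limsup_{n \to \infty} \Prob(\delta_n(m) > \kappa) = 0 \enspace.
\end{equation}

Given a split $\tau$, let $B$ be the shorter of its two blocks. Then $\hS_{\tau+1:n} = \pm \hS_B$. By \ref{B2} and the mean value inequality,
\[
  |B|^{-1/2}\norm{\hS_B} \le Z_n := Q_n(M) + K_n + \big(\norm{\I_0} + \delta_n(1)\big)\sqrt n\, \norm{\est - \theta_0} \enspace.
\]
The variable $Z_n$ does not depend on $\tau$, and $Z_n^2 = o_p(\log n)$ by Lemma~\ref{lem:max}, \eqref{eq:delta}, and \ref{A3}. When the inverse exists, we thus have
\begin{equation}\label{eq:Rbound}
  |R_n(\tau,T)| \le Z_n^2\, |B|\, \big\lVert ([J_n(\tau)]_{T,T})^{-1} \big\rVert \enspace.
\end{equation}

Fix $m$. If $\delta_n(m) \le \kappa$ and $|B| \ge m$, then both $\hI_{1:\tau}$ and $\hI_{\tau+1:n}$ are $\succeq \kappa|B|\,\Id$. By~\eqref{eq:schur}, $J_n(\tau) \succeq \frac12\kappa|B|\,\Id$, and the same bound holds for its principal submatrices. So~\eqref{eq:Rbound} gives, for every $\varepsilon > 0$,
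\begin{equation}\label{eq:bulk}
  \limsup_{n \to \infty} \Prob\Big(\max_{m \le \tau \le n-m} |R_n(\tau,T)| > \varepsilon \log n\Big)
  \le \limsup_{n \to \infty} \Prob(\delta_n(m) > \kappa) \enspace.
\end{equation}
Since $a_n \ge m$ eventually, letting $m \to \infty$ and using~\eqref{eq:delta} proves the first claim.

Fewer than $2m$ splits have $|B| < m$. For each of them $\hI_B = O_p(1)$ by~\eqref{eq:delta}, while $\hI_{1:n}^{-1} = O_p(1/n)$ by~\eqref{eq:info}. The definition of $J_n$ and~\eqref{eq:schur} give
\[
  J_n(\tau) = \hI_B - \hI_B\, \hI_{1:n}^{-1}\, \hI_B = \hI_B + O_p(1/n) \enspace.
\]
Under \ref{B3}, the inverse in~\eqref{eq:Rbound} therefore exists with probability tending to one and is $O_p(1)$. These splits contribute $o_p(\log n)$, so~\eqref{eq:bulk} holds for the maximum over $[n-1]$. Letting $m \to \infty$ proves the second claim.
\end{proof}

\begin{corollary}
Under Assumptions~\ref{asmp:null} and~\ref{asmp:level}, the false alarm rates of the linear test, the scan test, and the auto-test tend to zero. In particular, the tests are consistent in level. Condition \ref{B3} is not needed if they scan only $a_n \le \tau \le n - a_n$ with $a_n \to \infty$.
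\end{corollary}

\begin{proof}
There are finitely many sets $T$. Compare Proposition~\ref{prop:level} with~\eqref{eq:thresholds}.
\end{proof}

The last case includes the range $[n/10, 9n/10]$ used in the simulations of~\cite[Appendix C]{liu2021}.

\subsection{Fixed alternative hypothesis}
\label{sub:fixed}

In this subsection, $\theta_1 := \theta_0 + \Delta$ denotes the post-change parameter.

\begin{assumption}\label{asmp:fixed}
The observations are independent, with density $p_{\theta_0}$ on $B_0 := 1{:}\tau_n$ and $p_{\theta_1}$ on $B_1 := (\tau_n+1){:}n$, where $\tau_n/n \to \lambda \in (0,1)$. With $\ell(\theta) := \log p_\theta(W)$, and for $l \in \{0,1\}$:
\begin{enumerate}[label=A$'$\arabic*,itemsep=1pt]
  \item\label{C1} $F(\theta) := \lambda D_{\mathrm{KL}}(p_{\theta_0} \Vert p_\theta) + \blam D_{\mathrm{KL}}(p_{\theta_1} \Vert p_\theta)$ attains its minimum at an interior point $\theta^*$ of $\Theta$.
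  \item\label{C2} On a neighborhood of $\theta^*$, the function $\ell$ is almost surely three times differentiable, and its third derivatives are dominated by a function of $W$ that is integrable under $p_{\theta_l}$.
  \item\label{C3} $S_l^* := \E_{\theta_l}[\nabla \ell(\theta^*)]$ is the gradient of $\E_{\theta_l}[\ell(\theta)]$ at $\theta^*$.
  \item\label{C4} $\I_l^* := \E_{\theta_l}[-\nabla^2 \ell(\theta^*)]$ is positive definite.
\end{enumerate}
\end{assumption}

As in~\cite[Appendix B.2]{liu2021}, an MLE here means a suitably chosen root of the likelihood equation.

\begin{proposition}[Fixed alternative hypothesis]\label{prop:fixed}
Let Assumption~\ref{asmp:fixed} hold. With probability tending to one, $S_{1:n}$ has exactly one root $\est$ in a certain fixed ball around $\theta^*$, and this root maximizes $\ell_{1:n}$ on the ball. Moreover $\est \to_p \theta^*$, and for every nonempty $T \subset [d]$,
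\begin{equation}\label{eq:power}
  \frac{R_n(\tau_n,T)}{n} \to_p \blam^2\, [S_1^*]_T^\top \big([\I^*]_{T,T}\big)^{-1} [S_1^*]_T \enspace,
\end{equation}
where $\I^* := \big((\lambda\I_0^*)^{-1} + (\blam\I_1^*)^{-1}\big)^{-1}$ is positive definite.
\end{proposition}

\begin{proof}
By the law of large numbers and \ref{C2}, there is a constant $L$ such that, for $l \in \{0,1\}$ and uniformly over $\theta$ in a ball around $\theta^*$,
\begin{equation}\label{eq:lln}
  S_{B_l}(\theta^*)/|B_l| \to_p S_l^*, \qquad
  \big\lVert \I_{B_l}(\theta)/|B_l| - \I_l^* \big\rVert \le L\norm{\theta - \theta^*} + o_p(1) \enspace.
\end{equation}
By \ref{C1} and \ref{C3}, $S_{1:n}(\theta^*)/n \to_p \lambda S_0^* + \blam S_1^* = -\nabla F(\theta^*) = 0$. By \ref{C4} and~\eqref{eq:lln}, there are $\kappa > 0$ and a fixed closed ball centered at $\theta^*$ on which $\I_{1:n} \succeq \kappa n\,\Id$ with probability tending to one. On this event $\ell_{1:n}$ is strongly concave on the ball, and its maximizer $\est$ there satisfies
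\[
  0 \le \ell_{1:n}(\est) - \ell_{1:n}(\theta^*)
  \le \norm{S_{1:n}(\theta^*)}\,\norm{\est - \theta^*} - \tfrac12 \kappa n \norm{\est - \theta^*}^2 \enspace.
\]
Hence $\norm{\est - \theta^*} \le 2\norm{S_{1:n}(\theta^*)}/(\kappa n) \to_p 0$. With probability tending to one, $\est$ is therefore interior to the ball, and by strict concavity it is the only root there.

Now~\eqref{eq:lln} and the mean value inequality give $\hS_{B_1}/n \to_p \blam S_1^*$, while~\eqref{eq:lln} and~\eqref{eq:schur} give $J_n(\tau_n)/n \to_p \I^*$. This proves~\eqref{eq:power}.
\end{proof}

By uniqueness, with probability tending to one, $\est$ is the root nearest to $\theta^*$, which is the one chosen in~\cite{liu2021}. In the same sense it equals the global MLE whenever the latter converges to $\theta^*$.

\begin{corollary}
Under Assumption~\ref{asmp:fixed} with $S_1^* \neq 0$, the linear test, the scan test, and the auto-test reject with probability tending to one.
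\end{corollary}

\begin{proof}
Choose $j$ with $[S_1^*]_j \neq 0$. The limit in~\eqref{eq:power} is positive for $T = [d]$ and for $T = \{j\}$. Both statistics thus grow linearly in $n$, while the thresholds~\eqref{eq:thresholds} grow logarithmically.
\end{proof}

\end{document}
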